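# Patch Mosaics of Gibbs Random Fields: Sharp Sieve Sizes for Learning and for Memorization

Claude

*Autonomous unpublished manuscript*

**Summary**

One image of side $n$ is drawn from a Gibbs random field on $\mathbb Z^d$, $d\ge2$, and its patches of side $k$ are recorded, where $k^d\sim c\log n$. A *mosaic* is any image all of whose patches were recorded. Mosaics carry the unsmoothed sieve estimators of the field, and they are the possible outputs of texture synthesis by exact patch matching. We show that a uniformly random mosaic is asymptotically a Gibbs field with the original potential at another temperature, which is determined by $c$. This gives a consistent estimator of the field that uses neither patch frequencies nor tuning constants. As $c$ grows, three sharp thresholds are crossed, each expressed through the pressure. Past the first, no law on the mosaics is consistent, and one typical patch forces a nearly complete copy of the sample. Past the second, the set of patches determines the sample. Past the third, the sample is the only mosaic. Uniqueness, stationarity and decay of correlations are not assumed.

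*Key words and phrases:* Gibbs random fields, method of sieves, texture synthesis, memorization, subshifts of finite type.

*AMS subject classification:* primary 62M40, 60G60; secondary 62G05, 82B20, 37B51.

## 1. Introduction.

Gibbs random fields (GRF) have served as image models ever since Geman and Geman (1984). When little is known about the energy function, one can let the $k\times k$ patches of the observed image define the model, with $k$ growing with the image. This is a case of the method of *sieves* [Grenander (1981)]. Ji (1990) showed that it recovers the local characteristics and the pair-potentials from one $n\times n$ image, in every phase, when $k^2\approx c\log n$ and $c$ is small. He asked how far the sieve can be enlarged and whether the data can choose its size. He left aside the estimation of the field itself.

The same idea later became a way of *generating* images. Efros and Leung (1999) grow a texture whose patches match those of a sample. They reported two kinds of failure: the output may reproduce the sample verbatim, or it may drift into "garbage". The WaveFunctionCollapse algorithm requires every output patch to occur exactly in the sample [see Karth and Smith (2017)]. Kamb and Ganguli (2024) describe the outputs of convolutional diffusion models as patch mosaics, and Hunt, Kamb and Ganguli (2026) find a critical patch scale for memorization in local diffusion models. All of these raise one question: which images can be assembled from the patches of a sample?

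The rigorous results known to us address neighboring questions. Levina and Bickel (2006) proved that patch resampling is consistent under mixing conditions. Ornstein and Weiss (1990) and Steif (1997) showed that entropy sets the scale on which block frequencies can be estimated. Abadi et al. (2004) studied the occurrence of a single rare pattern in a mixing GRF. McGoff and Pavlov (2016) studied the images allowed by a list of independently chosen patterns.

The closest work concerns *shotgun assembly*, the recovery of the sample from its patches and their multiplicities [Mossel and Ross (2019)]. Ding and Liu (2022) found the threshold for independent uniform pixels, and Gaudio, Guan and Jin (2026) gave a condition for failure with non-uniform pixels. For uniform pixels our three thresholds all reduce to that of Ding and Liu, so the intermediate regimes do not appear in their model.

In this paper we answer the question for every absolutely summable potential. The patch size acts as an inverse temperature. Small patches produce a texture hotter than the sample, and large patches a colder one. When the temperature reaches zero, only verbatim copies remain. Two limitations should be stated.

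(i) Patches are matched exactly, and we make no claim about the cost of sampling a mosaic.

(ii) Our reconstruction threshold concerns the *set* of patches. The problem with multiplicities is different and is not treated.

Section 2 describes the model and the problems, and Section 3 states the results. Section 4 computes the entropy of the mosaics and treats estimation. Section 5 describes the repeated patterns of the sample. Section 6 derives the two memorization thresholds. Section 7 contains concluding remarks.

## 2. Mathematical model and preliminaries.

### 2.1 GRF and their energies.

Let $d\ge2$ and let $S$ be a finite set with $|S|\ge2$. Put $\Lambda_n=\{0,\dots,n-1\}^d$ and $N=n^d$. A *box* is a product of $d$ integer intervals. Distances are taken in the maximum norm, and patterns that differ by a translation are identified.

Let $\Phi=(\Phi_A)$ be a translation-invariant potential with
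$$\|\Phi\|=\sum_{A\ni0}\sup|\Phi_A|<\infty .$$
This includes the pair-potentials of Ji (1990). Let $\mathcal G(\Phi)$ be the set of GRF for $\Phi$, and let $X$ have an arbitrary law $P\in\mathcal G(\Phi)$. We observe $X_{\Lambda_n}$. Following Ji, we extend it periodically to a configuration $X^n$, which we also regard as living on the torus $\mathbb T=(\mathbb Z/n\mathbb Z)^d$.

For a box $R$ and $w\in S^R$ define
$$p_R(w)=Z_R^{-1}\exp\Big\{-\sum_{A\subset R}\Phi_A(w)\Big\},\qquad H(w)=-\log p_R(w),\tag{2.1}$$
where $Z_R$ makes $p_R$ a probability. We call $H(w)$ the *energy* of $w$. We write $p_k=p_{\Lambda_k}$, and give the empty box energy $0$.

The following standard estimate is a coarse form of Ji's conditional mixing lemma.

**Lemma 2.1.** *There is a nondecreasing sequence $\gamma_k=o(k^d)$ such that, for every box $R$ with sides at most $2k$,*
$$e^{-\gamma_k}p_R(w)\le P(X_R=w\mid X_{R^c})\le e^{\gamma_k}p_R(w)\quad\text{a.s.}\tag{2.2}$$
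*The same holds for $X^n$ and boxes of $\mathbb T$, when $n\ge2k$.*

We first note two consequences. By successive conditioning, the bounds (2.2) multiply over disjoint boxes. In particular, for $j$ disjoint boxes with sides at most $2k$,
$$P(X_{R_i}=w_i,\ i\le j\mid\text{all other pixels})\le\prod_{i\le j}e^{\gamma_k-H(w_i)}.\tag{2.3}$$
Next put $K=\gamma_1+\max_{z\in S}H(z)$. Suppose a box with sides at most $2k$ consists of $j$ disjoint boxes with sides at most $2\ell$ and of $r$ further pixels. Bounding the probability of a pattern $w$ in two ways gives, for its restrictions $w_i$,
$$-\gamma_k-j\gamma_\ell\le H(w)-\sum_{i\le j}H(w_i)\le\gamma_k+j\gamma_\ell+Kr.\tag{2.4}$$

*Proof of Lemma 2.1.* For every $u\ge1$, the terms $\Phi_A$ with $A$ meeting both $R$ and $R^c$ have total size at most
$$(2k)^d\sum_{A\ni0,\ \operatorname{diam}A>u}\sup|\Phi_A|+2du(2k)^{d-1}\|\Phi\|.$$
Their total is therefore $o(k^d)$, and the DLR equations give (2.2) on $\mathbb Z^d$. A box of $\mathbb T$ consists of at most $2^d$ boxes of $\Lambda_n$. Multiplying (2.2) over these and using (2.4) gives the torus statement, after $\gamma_k$ is multiplied by $2^{d+2}$. □

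For $a\ge0$ put
$$\varphi(a)=\lim_k k^{-d}\log\sum_wp_k(w)^a,\qquad h_\infty=\lim_kk^{-d}\min_{w\in S^{\Lambda_k}}H(w).\tag{2.5}$$
Tiling by $\ell$-cubes and applying (2.4) shows that these limits exist. It also gives
$$\Big|\varphi(a)-\ell^{-d}\log\sum_wp_\ell(w)^a\Big|\le a\frac{\gamma_\ell}{\ell^d},\qquad \log\sum_wp_R(w)^a=|R|\varphi(a)+o(k^d),\tag{2.6}$$
the second uniformly over boxes with sides at most $2k$, for fixed $a$. In terms of the pressure $\pi$, we have $\varphi(a)=\pi(a\Phi)-a\pi(\Phi)$. The function $\varphi$ is convex, $\varphi(1)=0$, and
$$\max\{-ah_\infty,\ \log|S|-aK\}\le\varphi(a)\le\log|S|-ah_\infty.\tag{2.7}$$

Put $h_-=-\varphi'(1+)$ and $h_+=-\varphi'(1-)$. These are the least and greatest specific entropies of the stationary members of $\mathcal G(\Phi)$. We have $0<h_\infty\le h_-\le h_+$. The first inequality holds because all local characteristics are at most $1-e^{-K}$.

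For a stationary law $Q$, let $h(Q)$ be its specific entropy, and let $e(Q)$ be the limit of $\ell^{-d}$ times the mean energy of the pattern on $\Lambda_\ell$. By (2.4), the $\ell$-th term is within $\gamma_\ell/\ell^d$ of the limit. Thus $e$ is weakly continuous, while $h$ is upper semicontinuous. The variational principle [Georgii (1988), Chapter 15] states that
$$h(Q)-a\,e(Q)\le\varphi(a),\quad\text{with equality if and only if }Q\in\mathcal G(a\Phi).\tag{2.8}$$

### 2.2 The problems for mosaics.

A *window* is a cube of side $k$. Two windows are *adjacent* if they differ by a unit coordinate vector. A *patch* is the pattern of $X^n$ on a window, and the *dictionary* $\mathcal D=\mathcal D_{n,k}$ is the set of patches.

Let $B$ be a box or $\mathbb Z^d$. A *mosaic on $B$* is a configuration $y\in S^B$ whose pattern on every window in $B$ belongs to $\mathcal D$. The mosaics on $\mathbb Z^d$ form a subshift of finite type $\mathcal M=\mathcal M_{n,k}$, which contains $X^n$. Its topological entropy $h(\mathcal M)$ is the maximum of $h(Q)$ over the stationary laws on $\mathcal M$.

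Two sieve estimators of the field are carried by $\mathcal M$.

- $Q_n^*$ is any stationary law of maximal entropy among those whose $\Lambda_k$-marginal is given by the patch frequencies of $X^n$.
- $\hat Q_n$ is any stationary law of maximal entropy on $\mathcal M$. It describes a uniformly random mosaic, and it depends on the dictionary alone.

We call stationary laws $Q_n$ *consistent* if their specific relative entropy
$$h(Q_n\mid P)=e(Q_n)-h(Q_n)$$
tends to $0$ in probability. By (2.8), consistent estimators approach $\mathcal G(\Phi)$ weakly. The empirical measure of $X^n$ has entropy zero and is not consistent, so copying the sample does not count as learning.

We consider three problems:

(I) What does a random mosaic look like, and when can a law on $\mathcal M$ be consistent?

(II) When does the dictionary determine the sample?

(III) When is every mosaic a copy of the sample?

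## 3. Main results.

### 3.1 The critical sieve sizes.

Unless stated otherwise, $k=k(n)$ satisfies $k^d/\log n\to c\in(0,\infty)$. We put $\lambda=d/c$, so that
$$N=e^{(\lambda+o(1))k^d}.\tag{3.1}$$
The abbreviation *whp* means with probability tending to one. Define
$$s(\lambda)=\inf_{a\ge0}\{a\lambda+\varphi(a)\},\qquad \lambda_1=\sup_{\rho>0}\frac{-2^d\varphi(1+\rho)}{1+2^d\rho},\tag{3.2}$$
$$c_0=\frac d{h_-},\qquad c_1=\frac d{\lambda_1},\qquad c_2=\frac d{h_\infty}.\tag{3.3}$$
Convexity gives $\lambda_1\le h_-$, and letting $\rho\to\infty$ gives $\lambda_1\ge h_\infty$. Hence $c_0\le c_1\le c_2$. We first explain these constants heuristically.

**3.1.1 Why a temperature?** A pattern $w$ is expected about $Ne^{-H(w)}$ times. So the dictionary contains every pattern with energy below $\lambda k^d$, and only a sparse selection of the others. If the sparse part adds no entropy, a random mosaic is uniform subject to an energy constraint. The equivalence of ensembles [Lanford (1973)] then suggests a Gibbs law. The constraint excludes typical patterns when $c>c_0$, and all patterns when $c>c_2$.

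**3.1.2 Where does $c_1$ come from?** The windows containing a given pixel fill a cube of side about $2k$. If this cube has energy density below $\lambda$ throughout, the pixel can be changed without affecting the dictionary. The sample contains such a cube when $c<c_1$. The main difficulty is to show that splicing repeated patches of higher energy is never a cheaper way to alter the image.

### 3.2 Learning and memorization.

**Theorem 3.1.** *Almost surely the following holds for all sequences $k(n)$ with $c<c_2$ simultaneously, and also along subsequences. We have*
$$h(\mathcal M)\to s(\lambda)>0,\qquad\limsup e(\hat Q_n)\le\lambda.$$
*The infimum defining $s(\lambda)$ is attained. If $a$ attains it, every weak limit point of $\hat Q_n$ belongs to $\mathcal G(a\Phi)$.*

The left and right derivatives of $a\lambda+\varphi(a)$ at $a=1$ are $\lambda-h_+$ and $\lambda-h_-$. So $a<1$ for $c<d/h_+$, and $a>1$ for $c>c_0$. In between one may take $a=1$.

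**Theorem 3.2.**

(i) *$Q_n^*$ is consistent if $c<d/h_+$, and $\hat Q_n$ is consistent if $d/h_+\le c<c_0$.*

(ii) *If $c>c_0$, no sequence of stationary laws on $\mathcal M$ is consistent.*

(iii) *Suppose $P$ is not the uniform product measure. Let $\hat k$ be the least $k$ with $|\mathcal D_{n,k}|\ge N/2$, or $n$ if there is none. Then $\hat Q_n$, computed with $k=\hat k$, is consistent.*

Past $c_0$ the mosaics fall into two classes, which resemble the two failures observed by Efros and Leung.

**Theorem 3.3.** *Let $c>c_0$ and $\varepsilon>0$. There are $\delta>0$ and $L<\infty$ such that whp there exist an $n$-periodic set $\mathcal I\subset\mathbb Z^d$ of density at most $n^{-\delta}$, and a set $\mathcal D^\circ\subset\mathcal D$ of at least $(1-n^{-\delta})N$ patches, with the following property. Let $y$ be a mosaic on $B$, where $B$ is $\mathbb Z^d$ or a box with all sides at least $Lk$.*

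(i) *If $y$ contains a patch from $\mathcal D^\circ$, then after a translation $y$ agrees with $X^n$ on $B\setminus\mathcal I$.*

(ii) *Otherwise, every connected set of windows on which $y$ has energy above $(\lambda+\varepsilon)k^d$ has diameter less than $Lk/2$.*

The sets $\mathcal I$ and $\mathcal D^\circ$ do not depend on $\varepsilon$. Typical windows of $X$ have energy at least $(h_--o(1))k^d$. Thus a mosaic of the second class is everywhere cut into small fragments by abnormally cold seams.

With $B$ as above and $L$ a sufficiently large constant, call a mosaic *verbatim* if, after a translation, it agrees with $X^n$ at every pixel farther than $Lk$ from $B^c$. The key result on problems (II) and (III) is the following.

**Theorem 3.4.**

(i) *If $c>c_1$, then whp every mosaic containing a patch from $\mathcal D^\circ$ is verbatim. In particular, the dictionary determines $X_{\Lambda_n}$ up to cyclic shifts. If $c<c_1$, then whp some pixel of $X_{\Lambda_n}$ can be changed without changing the dictionary.*

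(ii) *If $c>c_2$, then whp every mosaic is verbatim. In particular, $\mathcal M$ consists of the translates of $X^n$. If $c<c_2$, then $h(\mathcal M)$ has a positive limit almost surely.*

**Example 3.1.** Take the planar nearest-neighbor Ising model with coupling $J>0$, no external field, and pressure $\pi(J)$. For $2/\pi(J)<c<c_2=2/(\pi(J)-2J)$, a random mosaic is asymptotically an Ising field whose coupling $J'$ solves
$$\pi(J)-J\pi'(J')=2/c.$$
As $c$ crosses this interval, $J'$ runs from $0$ to $\infty$. The patches of a disordered sample can therefore produce an ordered phase.

**Example 3.2.** For independent binary pixels in the plane with probabilities $0.9$ and $0.1$, we have $\varphi(a)=\log(0.9^a+0.1^a)$. This gives $c_0\approx6.2$, $c_1\approx12.2$ and $c_2\approx19.0$.

## 4. The entropy of the mosaics.

This section proves Theorems 3.1 and 3.2. For $b\in\{0,1\}$ put
$$s_b(t)=\inf_{\rho\ge0}\{\rho t+\varphi(b+\rho)\},$$
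so that $s_0=s$. By (2.7), the infimum is finite and attained for $t>h_\infty$. Both functions are nondecreasing and concave, hence continuous, on $(h_\infty,\infty)$. On this interval $s\ge0$, and $s(t)=\log|S|$ for $t\ge K$. Concavity then gives $s>0$.

**Lemma 4.1.** *For $t>h_\infty$ and $b\in\{0,1\}$,*
$$\lim_k k^{-d}\log\sum_{w:\,H(w)\le tk^d}p_k(w)^b=s_b(t).$$

*Proof.* The upper bound follows from $1\{H(w)\le tk^d\}\le e^{\rho tk^d}p_k(w)^\rho$.

For the lower bound take $h_\infty<t'<t$, and take $\ell$ so large that $\eta=\gamma_\ell/\ell^d<(t-t')/4$. Place $j=\lfloor k/\ell\rfloor^d$ disjoint $\ell$-cubes in $\Lambda_k$ and fix the remaining pixels. Put $x=\ell^d(t'+2\eta)$. By (2.4), for large $k$, patterns with $\sum_iH(w_i)\le jx$ satisfy
$$H(w)\le tk^d,\qquad p_k(w)^b\ge e^{-(\eta+o(1))k^d}\prod_ip_\ell(w_i)^b.$$
Cramér's theorem, for independent blocks with law proportional to $p_\ell^b$, gives
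$$\frac1j\log\sum_{\sum_iH(w_i)\le jx}\ \prod_ip_\ell(w_i)^b\ \longrightarrow\ \inf_{\rho\ge0}\Big\{\rho x+\log\sum_wp_\ell(w)^{b+\rho}\Big\}.$$
By (2.6) this limit is at least $\ell^d(s_b(t')-\eta)$. Let $\ell\to\infty$ and then $t'\uparrow t$. □

Write $\kappa=k-1$, and call a cube of side $\kappa$ a *small cube*. By (2.4), the energy of a pattern on a window and that of its restriction to a small cube differ by $o(k^d)$.

**Lemma 4.2.** *Almost surely, for all $\delta>0$ and $A>1$, the following holds for all large $n$ and all $k$ with $A^{-1}\le k^d/\log n\le A$.*

(a) *Every $w\in S^{\Lambda_k}$ with $H(w)\le\log N-\delta k^d$ occurs on two disjoint windows of $\Lambda_n$.*

(b) *Every $w\in S^{\Lambda_\kappa}$ with $H(w)\ge\log N+\delta k^d$ occurs on at most $k^{d+1}$ small cubes of $\mathbb T$.*

*Proof.* Take two families of at least $N/(4k^d)$ windows, with all the windows disjoint. By (2.2), a given $w$ as in (a) is absent from a given family with probability at most $\exp\{-e^{\delta k^d-\gamma_k}/(4k^d)\}$. There are at most $|S|^{k^d}$ such patterns.

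If (b) fails, some pattern as in (b) occurs on $j=\lfloor k/2^d\rfloor$ disjoint small cubes. By (2.3) this has probability at most
$$N^je^{j\gamma_k}\big(N^{-1}e^{-\delta k^d}\big)^{j-1}=Ne^{j\gamma_k-(j-1)\delta k^d}.$$
Both failure probabilities decay faster than any power of $n$. Sum over $k$, and apply the Borel–Cantelli lemma for rational $\delta$ and $A$. □

**Lemma 4.3.** *Let $h_\infty<t<\lambda$ and $\gamma_\ell/\ell^d<(\lambda-t)/2$. Tile $\mathbb Z^d$ by $\ell$-cubes, and call a pattern on a tile light if its energy is at most $t\ell^d$. On the event of Lemma 4.2, the following holds for large $n$. If a pattern on a window is light on all but at most one of the tiles inside that window, then it occurs on two disjoint windows of $\Lambda_n$.*

*Proof.* By (2.4) its energy is at most $(t+\gamma_\ell/\ell^d+o(1))k^d$. Apply Lemma 4.2(a). □

*Proof of Theorem 3.1.* We work on the event of Lemma 4.2. The rest of the argument is deterministic.

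By Lemma 4.3, every configuration made of light tiles is a mosaic for large $n$. Count the light patterns by Lemma 4.1, and let $\ell\to\infty$ and $t\uparrow\lambda$. This gives $\liminf h(\mathcal M)\ge s(\lambda)$.

For the converse, fix $\delta>0$ and $0\le\tau\le s(\lambda)/K$. Let $M$ be a multiple of $k$. Cut $\Lambda_M$ into $(M/k)^{d-1}$ strips parallel to the first axis, each made of $M$ slices of $k^{d-1}$ pixels.

Given a mosaic $y$ on $\Lambda_M$, scan each strip from right to left. If the window ending at the current slice has energy at most $(\lambda+\delta)k^d$, *select* it and move $k$ slices to the left. Otherwise *mark* the current slice and move one slice to the left. Stop when fewer than $k$ slices remain. A strip has at most $2^M$ possible layouts.

Now fix the layout and read the strip from left to right.

- The initial slices have at most $|S|^{k^d}$ values.
- A selected window has at most $e^{(s(\lambda+\delta)+o(1))k^d}$ values, by Lemma 4.1.
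- A marked slice has at most $k^{d+1}$ values, given the slices to its left. Indeed, it completes a patch whose lowest corner small cube is already known and has energy at least $\log N+\delta k^d/2$, so Lemma 4.2(b) applies.

By (2.4), $H(y)-\gamma_M$ is at most $(\lambda+\delta)k^d+\gamma_k$ for each selected window, plus $K$ for each other pixel. Since $\tau K\le s(\lambda+\delta)$, summing over the mosaics on $\Lambda_M$ gives
$$\sum_ye^{\tau(H(y)-\lambda M^d)}\le e^{\tau\gamma_M}\Big[2^M|S|^{k^d}k^{(d+1)M}\Big]^{(M/k)^{d-1}}e^{(s(\lambda+\delta)+\tau\delta+o(1))M^d},$$
where $o(1)$ refers to $n\to\infty$ and is uniform in $M$.

For any law on these mosaics, its entropy plus its mean of $\tau(H-\lambda M^d)$ is at most the logarithm of the left side, by Jensen's inequality. Divide by $M^d$, and let $M\to\infty$, $n\to\infty$ and $\delta\to0$ in turn. The bracket contributes $O(k^{1-d}\log k)\to0$. Hence
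$$\limsup_n\ \sup_Q\{h(Q)+\tau(e(Q)-\lambda)\}\le s(\lambda),\tag{4.1}$$
where $Q$ ranges over the stationary laws on $\mathcal M$.

Taking $\tau=0$ gives $h(\mathcal M)\to s(\lambda)$. Taking $\tau>0$ then gives $\limsup e(\hat Q_n)\le\lambda$. A weak limit point $Q$ of $\hat Q_n$ therefore satisfies
$$h(Q)-a\,e(Q)\ge s(\lambda)-a\lambda=\varphi(a),$$
and (2.8) shows that $Q\in\mathcal G(a\Phi)$. □

*Proof of Theorem 3.2.* (i) If $d/h_+\le c<c_0$, then $s(\lambda)=\lambda$, and Theorem 3.1 gives $h(\hat Q_n\mid P)\to0$.

Let $c<d/h_+$, and choose $a\in(0,1)$ with $a\lambda+\varphi(a)<\lambda$. Then
$$E|\mathcal D|\le\sum_w\min\{1,Ne^{\gamma_k}p_k(w)\}\le e^{(a\lambda+\varphi(a)+o(1))k^d}.$$
So for some $\delta>0$,
$$|\mathcal D|\le N^{1-\delta}\quad\text{whp.}\tag{4.2}$$

Put two images on $\Lambda_n$ in the same class if they have the same patch frequencies and agree within distance $k$ of $\Lambda_n^c$. The number of classes satisfying (4.2) is at most
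$$\big((N+1)|S|^{k^d}\big)^{N^{1-\delta}}|S|^{2dkn^{d-1}}=e^{o(N)}.$$
For a fixed class $\Gamma$ and $\eta>0$, (2.2) gives
$$P\big(X_{\Lambda_n}\in\Gamma,\ \log|\Gamma|<H(X_{\Lambda_n})-\eta N\big)\le e^{\gamma_n-\eta N}.$$
Hence whp the class $\Gamma$ of the sample has $\log|\Gamma|\ge H(X_{\Lambda_n})-\eta N$.

Tile $\mathbb Z^d$ by independent uniform members of $\Gamma$, and average over translations. Windows that cross tile boundaries see only the common border. The resulting stationary law therefore has the observed patch frequencies, and its entropy is $N^{-1}\log|\Gamma|$. Thus $h(Q_n^*)\ge H(X_{\Lambda_n})/N-\eta$.

On the other hand, $Q_n^*$ has the same $\Lambda_k$-marginal as the empirical measure of $X^n$. By (2.4), $e(Q_n^*)=H(X_{\Lambda_n})/N+o(1)$. This proves consistency.

(ii) Choose $a>1$ with $(a-1)\lambda+\varphi(a)<0$. Every stationary $Q$ on $\mathcal M$ has $h(Q)\le k^{-d}\log|\mathcal D|\le\lambda+o(1)$. By (2.8),
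$$a\,h(Q\mid P)\ge-\varphi(a)-(a-1)h(Q),$$
and the right side is bounded away from zero.

(iii) We first show that $h_\infty<h_-$. Otherwise $\varphi$ is affine on $[1,\infty)$, and (2.8) puts every stationary member of $\mathcal G(2\Phi)$ in $\mathcal G(\Phi)$. A GRF has full support, so it determines its continuous local characteristics. Those of $2\Phi$ are proportional to the squares of those of $\Phi$. They must then be uniform, contrary to the assumption.

The size $|\mathcal D_{n,k}|$ is nondecreasing in $k$. Whp it is below $N/2$ when $c<d/h_+$, by (4.2). Whp it is above $N/2$ when $c>c_0$, by Lemma 5.1 below with $m=1$ and Markov's inequality. So the distance from $\hat k^{-d}\log N$ to $[h_-,h_+]$ tends to zero in probability.

Every subsequence has a further subsequence along which this convergence is almost sure. Since $s(\lambda)=\lambda$ on $[h_-,h_+]$, compactness and Theorem 3.1 give $h(\hat Q_n\mid P)\to0$ almost surely along it. □

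## 5. The structure of the repeats.

Throughout this section $\lambda<h_-$. A small cube $C\subset\mathbb T$ is *repeated* if $X^n_{C+v}=X^n_C$ for some $v\ne0$ in $\mathbb T$. Propagation through cubes that are not repeated is due to Ding and Liu (2022). The use of lexicographic order for overlapping repeats appears in Mossel and Ross (2019).

We shall use the following observation. Let $C_1,\dots,C_j$ be disjoint small cubes, let $v_1,\dots,v_j\in\mathbb T$, and draw an arrow from each $\xi\in C_i$ to $\xi+v_i$.

(★) *If the arrows form no directed cycle, then the equations $x_{C_i}=x_{C_i+v_i}$, $i\le j$, determine $x$ on $\bigcup_iC_i$ from its values elsewhere.*

Indeed, following the arrows from any pixel eventually leads out of $\bigcup_iC_i$.

**Lemma 5.1.** *There is $\delta_0>0$ such that, for large $n$, any $m$ disjoint small cubes are all repeated with probability at most $n^{-\delta_0m}$.*

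*Proof.* Since $\lambda<h_-$, there is $\theta\in(0,1/4]$ such that $a=1/(1-\theta)$ satisfies $\theta\lambda+(1-\theta)\varphi(a)<0$. Put $Z=\sum_wp_\kappa(w)^a$ and $q=p_\kappa^a/Z$.

Condition on the pixels outside the cubes $C_1,\dots,C_m$. Let $\mathcal E$ be the set of fillings $w=(w_1,\dots,w_m)$ for which all the cubes are repeated. By (2.3), the conditional probability of $\mathcal E$ is at most
$$\big(e^{\gamma_k}Z^{1-\theta}N^\theta\big)^m\sum_{w\in\mathcal E}\ \prod_{i\le m}\big(q(w_i)^{1-\theta}N^{-\theta}\big).$$
By the choice of $\theta$, it suffices to bound the sum by $2^m$.

Say that $I\subset\{1,\dots,m\}$ *serves* $w$ if the cubes $C_i$, $i\in I$, are repeated with displacements whose arrows form no directed cycle. By (★), such a $w$ is determined by these displacements and by $(w_i)_{i\notin I}$. Hence
$$\sum_{w\text{ served by }I}N^{-|I|}\prod_{i\notin I}q(w_i)\le1.\tag{5.1}$$

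Fix $w\in\mathcal E$, and for each cube a displacement $v_i\neq0$ that repeats it. Identify $\mathbb T$ with $\Lambda_n$ using a uniformly random origin. Order $\Lambda_n$ lexicographically or in reverse, with equal probabilities. With probability at least $(1-2dk/n)/2\ge\theta$, neither $C_i$ nor $C_i+v_i$ is cut by the boundary and all arrows from $C_i$ descend in this order.

Discard some of these indices at random, to obtain a random set $I$ that contains each $i$ with probability exactly $\theta$. This set always serves $w$, and
$$E\log\Big(N^{-|I|}\prod_{i\notin I}q(w_i)\Big)=\log\prod_{i\le m}\big(q(w_i)^{1-\theta}N^{-\theta}\big).$$
Some value of $I$ attains at least the mean. Summing (5.1) over the $2^m$ sets $I$ finishes the proof. □

**Lemma 5.2.** *There is $L_0$ such that whp $\mathbb T$ contains a family of at most $Nn^{-\delta_0/2}$ boxes, called cores, with sides at most $L_0k$ and mutual distances greater than $6k$, such that every repeated small cube lies in a core.*

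*Proof.* Fix an integer $m\ge2$ with $m\delta_0>d$. By Lemma 5.1 and a union bound, whp no cube of side $18mk$ contains $m$ disjoint repeated small cubes.

Take a maximal disjoint family of repeated small cubes, and enlarge each by $\kappa$ in every direction. Every repeated small cube lies in one of the resulting boxes. As long as two boxes are within distance $6k$, replace them by a smallest box containing both.

By induction, a box formed from $j$ original boxes has sides at most $9kj-6k$. The first box with $j\ge m$ would have $j<2m$, which we have excluded. So we may take $L_0=9m$. The bound on the number of cores follows from Lemma 5.1 and Markov's inequality. □

Fix $\varepsilon>0$. A small cube is *hot* if its energy in $X^n$ exceeds $(\lambda+\varepsilon)k^d$, and *cold* otherwise. A *link* is a pair $(C,v)$ with $C$ hot, $v\ne0$ and $X^n_{C+v}=X^n_C$. It leads from the core containing $C$ to the core containing $C+v$. Its reverse $(C+v,-v)$ is also a link.

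**Lemma 5.3.** *Let $j_0>2\lambda/\varepsilon$ be an integer. Whp:*

(a) *there is no path of $j_0$ links through distinct cores;*

(b) *the displacements along every closed walk of links sum to zero in $\mathbb T$.*

*In particular, no link joins a core to itself, and links that leave one core with different displacements end in different cores.*

*Proof.* Put $V=(2L_0k+1)^d$. For large $n$,
$$\zeta:=NVe^{\gamma_k-(\lambda+\varepsilon)k^d}\le e^{-\varepsilon k^d/2}.$$

(a) Let the links be $(C_i,v_i)$, $i\le j$, and put $C_i'=C_i+v_i$. The sets
$$U_0=C_1,\qquad U_i=C_i'\cup C_{i+1}\quad(0<i<j),\qquad U_j=C_j'$$
are disjoint, and each lies in a box of side $L_0k$. There are at most $N(NV)^j$ arrangements of cubes with these properties.

For a fixed arrangement, the arrows from $C_i'$ back to $C_i$ lead from $U_i$ to $U_{i-1}$, so they form no cycle. By (★), given the other pixels, at most one filling of the cubes $C_i'$ satisfies the equations. That filling must be hot on every $C_i'$. By (2.3), the total probability is at most $N\zeta^j$, which tends to zero for $j=j_0$.

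(b) Take a shortest closed walk whose displacements have a sum $v\ne0$. Its cores are distinct, since otherwise it splits into two shorter closed walks, one of which has nonzero sum. Let $j\ge1$ be its length, and define $U_i=C_i'\cup C_{i+1}$ with indices modulo $j$. These sets are disjoint, and there are at most $(NV)^j$ arrangements.

The arrows again lead from $U_i$ to $U_{i-1}$. A directed cycle would give pixels $\xi,\xi-v,\xi-2v,\dots$, all in $U_j$, that return to $\xi$. Lift a box of side $L_0k<n/4$ containing $U_j$ to $\mathbb Z^d$. The consecutive differences of the lifted pixels are then one and the same nonzero vector, so the pixels cannot return. Thus (★) applies, and the total probability is at most $\sum_{j\ge1}\zeta^j\to0$. □

*Proof of Theorem 3.3.* Lift the cores periodically to $\mathbb Z^d$. An *island* is the set of pixels within distance $k$ of a core, and $\mathcal I$ is the union of the islands. A window is *clear* if it meets no core, and $\mathcal D^\circ$ is the set of patches on clear windows. Distinct clear windows of $\mathbb T$ carry distinct patches. Lemma 5.2 therefore gives the size bounds, with $\delta=\delta_0/3$.

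(i) After a translation, $y=X^n$ on a clear window $W\subset B$. Let $W'\subset B$ be adjacent to $W$, and write $y_{W'}=X^n_{W'+v}$. A small cube $C\subset W\cap W'$ satisfies $X^n_C=y_C=X^n_{C+v}$. It is not repeated, so $v=0$ in $\mathbb T$, and $y=X^n$ on $W'$.

The positions of the windows in $B$ form a box or $\mathbb Z^d$. The positions that are not clear form boxes with sides at most $(L_0+1)k$ and mutual distances greater than $5k$. If $L>L_0+3$, none of these spans the set of positions in any direction. Since $d\ge2$, the layer of positions surrounding each of them is connected, and a path can be rerouted along it.

So the clear windows in $B$ are connected, and $y=X^n$ on all of them. They cover $B\setminus\mathcal I$.

(ii) Use Lemma 5.3 with $\varepsilon/2$ in place of $\varepsilon$. Let $W_0,\dots,W_m$ be a path of adjacent windows on which $y$ has energy above $(\lambda+\varepsilon)k^d$. Choose $u_i\in\mathbb T$ with $y_{W_i}=X^n_{W_i+u_i}$. By assumption $W_i+u_i$ meets a core $I_i$ of $\mathbb T$, which is unique.

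If $u_{i+1}=u_i$, then $I_{i+1}=I_i$. Otherwise a small cube $C\subset W_i\cap W_{i+1}$ gives a link $(C+u_i,\,u_{i+1}-u_i)$ from $I_i$ to $I_{i+1}$. We obtain a walk from $I_0$ to $I_m$ with total displacement $u_m-u_0$. Erase its loops. By Lemma 5.3, the remaining path has fewer than $j_0$ links and the same total displacement.

We can thus travel from $W_0+u_0$ to $W_m+u_m$ by these displacements and at most $j_0$ further moves, one at each core, each of length at most $(L_0+1)k$. Subtracting $u_m-u_0$ shows that the positions of $W_0$ and $W_m$ are within distance $j_0(L_0+1)k$ in $\mathbb T$.

This holds for every initial part of the path, and the path moves by unit steps. So for large $n$ the same bound holds in $\mathbb Z^d$. Take $L>2j_0(L_0+1)+2$. □

## 6. The two memorization thresholds.

A *bar* is a box with side $2\kappa$ in the first direction and side $\kappa$ in the others. Number its slices $0,\dots,2\kappa-1$. It contains the small cubes $C_0,\dots,C_\kappa$, where $C_i$ starts at slice $i$. A bar is *saturated* if all these cubes are repeated.

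Ding and Liu (2022) slide a box in this way for uniform pixels, and group its repeats by displacement. Here hot and cold cubes can alternate within one bar, and their costs have to be compared. The comparison rests on the inequality
$$\varphi(2)+\varphi(1+2\rho)\le2\varphi(1+\rho),\qquad\rho>0.\tag{6.1}$$
To prove it, let $p$ be a probability vector with largest entry $p_*$. Then
$$\Big(\sum p^2\Big)\Big(\sum p^{1+2\rho}\Big)\le p_*\cdot p_*^{\rho}\sum p^{1+\rho}\le\Big(\sum p^{1+\rho}\Big)^2.$$

**Proposition 6.1.** *If $\lambda<\lambda_1$, then whp no core contains $2^{d-1}$ disjoint saturated bars.*

*Proof.* Put $m=2^{d-1}$. By (3.2) there are $\rho,\varepsilon>0$ with
$$\lambda+2^d\{\rho(\lambda+\varepsilon)+\varphi(1+\rho)\}<0.\tag{6.2}$$
We may assume the conclusions of Lemmas 5.2 and 5.3. Write $H(R)$ for the energy of $X^n$ on a box $R$.

*Step 1. Cutting a saturated bar into pieces.* Start at $i=0$. If $i=\kappa+1$ or $C_i$ is cold, stop and put $\alpha=i$. Otherwise choose a link $(C_i,v)$, and let $j\ge i$ be the largest index for which $(C_j,v)$ is a link. Record the *piece* $(R,v)$ with $R=C_i\cup C_j$, and continue from $j+1$. Since $j-i\le\kappa$, the set $R$ is a box, and $X^n_{R+v}=X^n_R$.

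If $\alpha=\kappa+1$, say that the bar is *crossed*. Otherwise run the mirror-image procedure from $i=\kappa$, choosing $j$ only among the indices greater than $\alpha$. It stops at a cold cube $C_\beta$ with $\beta\ge\alpha$. By the extremal choice of $j$, all pieces of one bar have different displacements.

Let $T_-$ consist of the first $\alpha$ slices. Let $T_+$ consist of the slices to the right of $C_\beta$, with $T_+=\emptyset$ for a crossed bar.

A piece from the first run consists of the slices $i,\dots,j-1$ followed by the hot cube $C_j$. These groups of slices are disjoint, and they cover $T_-$ except for one slice per piece. The same holds for the second run and $T_+$. The errors in (2.4) are $o(k^d)$ per piece. So, for large $n$, a bar with $\nu$ pieces satisfies
$$\sum_{\text{pieces}}H(R)\ge H(T_-)+H(T_+)+\nu(\lambda+\varepsilon/2)k^d.\tag{6.3}$$

Now take up to $m$ disjoint saturated bars in one core. Each copy $R+v$ lies in the core at the end of its links. By Lemma 5.3, no copy meets the core of the bars, and copies with different displacements lie in different cores. Copies with the same displacement come from different bars. Hence all the copies are disjoint from one another and from the bars.

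*Step 2. The cost of the copies.* Fix up to $m$ disjoint bars, condition on their patterns, and let $E$ be a number determined by these patterns. Consider lists of any number $\nu\ge0$ of pairs $(R,v)$ such that:

- each $R$ is a run of consecutive slices in one of the bars;
- the boxes $R+v$ are disjoint from one another and from the bars;
- $\sum H(R)\ge E+\nu(\lambda+\varepsilon/2)k^d$.

By (2.3), the conditional probability that some such list satisfies $X^n_{R+v}=X^n_R$ for all its pairs is at most
$$e^{-E}\sum_{\nu\ge0}\Big(4mk^2Ne^{\gamma_k-(\lambda+\varepsilon/2)k^d}\Big)^\nu\le2e^{-E}.\tag{6.4}$$

In a crossed bar, $T_-$ contains the hot cube $C_0$, so $H(T_-)\ge(\lambda+\varepsilon/2)k^d$. By (6.3) and (6.4), a crossed bar exists with probability at most $2Ne^{-(\lambda+\varepsilon/2)k^d}+o(1)$, which tends to zero.

*Step 3. Bars that are not crossed.* There are at most $NV^m$ ways to place $m$ bars in a box of side $L_0k$, and at most $k^{2m}$ choices of their indices $\alpha\le\beta$. Apply (6.4) with $E$ equal to the sum of $H(T_-)+H(T_+)$ over the bars, and then apply (2.3) to the bars. The remaining probability is at most $Ne^{o(k^d)}F^m$, where
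$$F=\max_{\alpha\le\beta}\ \sum_we^{-H(w)-H(w_{T_-})-H(w_{T_+})}\,1\{w\text{ is cold on }C_\alpha\text{ and }C_\beta\}$$
and $w$ ranges over the patterns on one bar.

Bound the indicator by
$$\exp\big\{2\rho(\lambda+\varepsilon)k^d-\rho H(w_{C_\alpha})-\rho H(w_{C_\beta})\big\}.$$
Split the bar into the five boxes
$$T_-,\qquad C_\alpha\setminus C_\beta,\qquad O=C_\alpha\cap C_\beta,\qquad C_\beta\setminus C_\alpha,\qquad T_+ .$$
By (2.4), the sum factorizes over these boxes up to a factor $e^{o(k^d)}$. Their energies carry the coefficients $2$, $1+\rho$, $1+2\rho$, $1+\rho$ and $2$, respectively.

Counting slices shows that $|T_-|+|T_+|=|O|$. So (2.6) and (6.1) give
$$\begin{aligned}\log F&\le2\rho(\lambda+\varepsilon)k^d+\max_{\alpha\le\beta}\Big[|O|\{\varphi(2)+\varphi(1+2\rho)\}+2(\kappa^d-|O|)\varphi(1+\rho)\Big]+o(k^d)\\&\le2k^d\{\rho(\lambda+\varepsilon)+\varphi(1+\rho)\}+o(k^d).\end{aligned}$$
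Since $2m=2^d$, (6.2) shows that $Ne^{o(k^d)}F^m\to0$. □

*Proof of Theorem 3.4.* (i) Let $c>c_1$, and let the mosaic $y$ contain a patch from $\mathcal D^\circ$. By Theorem 3.3 we may suppose that $y=X^n$ on $B\setminus\mathcal I$. Take $L>L_0+4$. If $y$ is not verbatim, it differs from $X^n$ in an island whose $k$-neighborhood lies in $B$. Let $\Delta$ be the set of disagreements in this island.

Choose $\xi\in\Delta$ with the largest last coordinate, and put
$$G^+=\xi+[-\kappa,\kappa-1]^{d-1}\times[1,\kappa].$$
Different islands are more than $4k$ apart, so $y=X^n$ on $G^+$. A small cube in $G^+$ has the form
$$C=\xi+\prod_{i<d}[b_i,b_i+\kappa-1]\times[1,\kappa],\qquad-\kappa\le b_i\le0.$$
The window $W=\xi+\prod_{i<d}[b_i,b_i+\kappa]\times[0,\kappa]$ lies in $B$ and contains both $C$ and $\xi$. Write $y_W=X^n_{W+v}$. Since $y_\xi\ne X^n_\xi$, we have $v\ne0$ in $\mathbb T$. Since $y_C=X^n_C$, the cube $C$ is repeated.

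Thus $G^+$ is a union of $2^{d-2}$ disjoint saturated bars. The same construction below a pixel of $\Delta$ with the smallest last coordinate gives $2^{d-2}$ more, disjoint from these. All of them are within distance $2k$ of the core of the island, so they lie in that core. This contradicts Proposition 6.1.

The periodic extension of any image with dictionary $\mathcal D$ is a mosaic on $\mathbb Z^d$ containing a patch from $\mathcal D^\circ$. It is therefore a translate of $X^n$.

Now let $c<c_1$, and choose $\lambda_1<t<t'<\lambda$. By (3.2), $2^d\{\rho t+\varphi(1+\rho)\}\ge-t$ for all $\rho\ge0$. That is, $2^ds_1(t)\ge-t$. Tile by $\ell$-cubes as in Lemma 4.3, and consider a cube made of $j=\lceil2k/\ell\rceil^d$ tiles. Given the pixels outside it, all its tiles are light with probability at least
$$\Big(e^{-\gamma_\ell}\sum_{H(w)\le t\ell^d}p_\ell(w)\Big)^j\ge e^{-t'k^d}.$$
The inequality holds by Lemma 4.1, for $\ell$ fixed and large and then $n$ large.

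There are at least $N/(3k)^d$ disjoint such cubes in $\Lambda_n$, so whp one of them has only light tiles. Change a central pixel of this cube. Every window containing that pixel lies in the cube. By Lemma 4.3, its patterns before and after the change both occur in the sample on a window that avoids the pixel. So the dictionary is unchanged. The new image is not a cyclic shift of the sample, because its single-pixel counts differ.

(ii) Let $c>c_2$, and take $0<\varepsilon<h_\infty-\lambda$. For large $n$, every pattern on a window has energy above $(\lambda+\varepsilon)k^d$. The windows of $B$ form a connected set of diameter at least $(L-1)k$, so case (ii) of Theorem 3.3 cannot occur. Every mosaic therefore contains a patch from $\mathcal D^\circ$. Since $c>c_1$, it is verbatim by part (i). The assertion for $c<c_2$ is contained in Theorem 3.1. □

## 7. Concluding remarks.

The set of patches of one Gibbs image has been shown to encode the original model at a temperature fixed by the sieve size, and the three stages by which learning gives way to copying have been located. The rule $|\mathcal D_{n,k}|\ge N/2$ finds the correct temperature with no prior bound on the potential.

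The proofs use the Gibbs property only through Lemma 2.1 and the equality case of (2.8). Suppose each pixel passes independently through a fixed channel with finitely many outputs, each of which can occur. Averaging (2.2) shows that it holds for the degraded field, with $p_R$ replaced by its image under the channel. Theorems 3.1, 3.2(i)–(ii), 3.3 and 3.4 therefore extend to such images. One defines $\varphi$ by (2.5) and reads $Q\in\mathcal G(a\Phi)$ as $h(Q)-a\,e(Q)=\varphi(a)$.

Three questions remain open. The first is the behavior inside the critical windows around $c_1$ and $c_2$. The second is which phase a random mosaic selects when $\mathcal G(a\Phi)$ has several members. The third is approximate matching of patches, as used in practice, where one may expect a rate-distortion function to replace the energy.
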